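# Sampling per Mode and per Direction for Rare Event Simulation in Linear Switching Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling per mode keeps a particle system from losing the unlikely modes of a switching diffusion, but not the unlikely directions of its continuous state. We consider switching diffusions in $\mathbb R^d$ with affine coefficients and state-independent switching rates. We estimate the probability $P$ that the maximum $R$ of a seminorm of the state over a finite horizon reaches a level $u$. Our algorithm uses no importance function: at selection, a particle may be discarded only if it lies in an ellipsoid spanned by other particles of the same mode and weight.

Fix $q\ge1$ and let $G=\mathbb E\min(1,R/u)^q\ge P$. We prove that the error is at most $\varepsilon G$ after $d^{\max(1,q/2)}$ times polynomially many exactly simulated short excursions. The polynomial involves the number of modes, the horizon, upper bounds on the coefficients, $\log(1/P)$ and $1/\varepsilon$. The switching rates may be arbitrarily small and the noise degenerate. The ratio $G/P$ is bounded under a power-law condition of exponent less than $q$. Without that condition, it is bounded for most thresholds once $q$ is large compared with the average decay exponent of the tail. In fixed dimension a variant is polynomial in $q$, and so covers light tails at most thresholds. Under the randomized strong exponential time hypothesis, for $q>4$, no algorithm achieves an exponent of $d$ below $q/2$, even when $G\le2P$.

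**Keywords:** rare event simulation, switching diffusion, splitting, stratification, leverage score, complexity.

## 1 Introduction

Splitting estimates a small probability by replicating promising trajectories and discarding the others. The choice is normally made by an importance function, and efficiency theorems assume that a good one is available. It must be a subsolution of a Hamilton–Jacobi equation in Dean and Dupuis [9]. In the non-asymptotic bound of Cérou, Del Moral and Guyader [6], the chance of success must be comparable at all points of a level. The cost of a poor choice is analyzed in [7]. Likewise, the weighted ensemble method [13] approaches its optimal variance with bins tailored to the target [22].

In a switching diffusion, resampling tends to empty the modes of small probability, although these may carry the rare event. Krystul [17] proposed keeping a fixed number of particles in each mode. Krystul, Le Gland and Lezaud [18] proved a law of large numbers and a central limit theorem for this algorithm, and Goswami and Le Gland [12] later integrated the modes out. These limit theorems concern a fixed event. They leave open the question that motivated the algorithm: can the simulation time be kept moderate when the event and the switches become rare and the system becomes large?

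We study this question for affine coefficients and autonomous switching. The class contains Markov-modulated Ornstein–Uhlenbeck processes and linear systems with multiplicative noise. Their tails often follow power laws [2, 10, 16]. Efficient importance sampling is known for scalar recursions of this type [8], and resampling by the norm has been used for moments of matrix products [21]. In dimension two or more, however, a coordinate may be small now and decisive later. Even with one mode, sampling per mode with the norm as importance function may then need a power of $1/P$ particles (Remark 3.9).

Our remedy is to protect directions in the same way as modes. We obtain the following results, where $q$ is the exponent of the envelope $G$ defined in the abstract.

- For the diffusion, error $\varepsilon G$ costs $d^{\max(1,q/2)}$ times a polynomial in the other parameters, for fixed $q$ (Theorem 3.7). As in [18], short excursions are assumed to be simulated exactly. Corollary 3.8 gives conditions under which this is a relative error.
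- For discrete-time linear systems with log-concave noise, including Euler schemes, the estimate is unbiased and the polynomial has low degree (Theorem 3.2).
- For $q>4$, the exponent $q/2$ cannot be lowered by any algorithm, under the randomized strong exponential time hypothesis (Theorem 3.10). With state-dependent rates the problem is NP-hard for every $q$ (Remark 3.11).

To our knowledge, no earlier method for these processes has a cost proved polynomial in both the dimension and $\log(1/P)$.

Several ingredients come from elsewhere. The quantity $d^{\max(1,q/2)}$ is the total sensitivity bound of Musco, Musco, Woodruff and Yasuda [19] for losses of growth $q$. They too compute leverage scores within random groups. Bhattacharyya, Cormode, Fu and Meel [3] apply Lewis-weight sampling layer by layer to compute total variation distances between explicit finite models. Dyadic weight classes are used in quantile sketches [15]. Branching over all successor modes appears in [11] and is a form of the importance switching of [17]. The new steps here are a variance bound for the resulting particle system, a dimension-free smoothing inequality for degenerate linear diffusions, and the lower bound.

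Section 2 describes the model and the algorithm. Section 3 contains the error bounds and the lower bound. Section 4 lists what remains open.

## 2 Semigroups and particle approximation

### 2.1 Formulation

Let $\theta$ be a Markov chain on $\mathbb M=\{1,\dots,M\}$ with constant rates $\lambda_{ij}$, and let $W$ be an independent Brownian motion of any finite dimension. The continuous component takes values in $\mathbb R^d$ and solves
$$dX_t=A_{\theta_t}X_t\,dt+\sum_l B^l_{\theta_t}X_t\,dW^l_t,\qquad (X_0,\theta_0)=(x_0,j_0). \tag{2.1}$$
Affine coefficients, and in particular additive noise, are included by appending a constant coordinate.

Let $\rho$ be a seminorm and $T$ a horizon. We choose the units of time and space so that
$$|A_jx|\le|x|,\quad \sum_l|B_j^lx|^2\le|x|^2,\quad \sum_{j\ne i}\lambda_{ij}\le1,\quad \rho(x)\le|x|,\quad |x_0|\le1,\quad T\ge1. \tag{2.2}$$
We assume no stability, ellipticity or irreducibility.

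For $u>0$ and $q\ge1$, set
$$R_t=\sup_{t'\le t}\rho(X_{t'}),\quad P(u)=\mathbb P(R_T\ge u),\quad \varphi(s)=\min(1,s/u)^q,\quad G=G(u)=\mathbb E\varphi(R_T).$$
The function $\varphi$ is nondecreasing and $(q/u)$-Lipschitz, and $\varphi(s)/s^q$ is nonincreasing. We estimate $\mathbb EF$ for any functional $F$ of the path on $[0,T]$ such that
$$0\le F\le\varphi(R_T). \tag{2.3}$$
Examples are $\varphi(R_T)$ itself and the indicator of hitting a closed subset of $\{\rho\ge u\}$.

The algorithm knows the rates $\lambda_{ij}$. It accesses the other coefficients only through a simulator. Given a mode, a starting point and a duration at most 1, the simulator returns an *excursion* of (2.1) with the mode frozen, together with the maximum of $\rho$ along it. We count simulator calls and arithmetic operations on real numbers.

Throughout, $C$ denotes an absolute constant that may change from line to line.

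### 2.2 Semigroups

The process $Z_t=(X_t,R_t,\theta_t)$ is Markov. We write $z=(x,s,j)$ for its states, $z_0=(x_0,\rho(x_0),j_0)$ for its initial state, and $Q_t$ for its semigroup. Let $Q^j_t$ be the semigroup of $(X,R)$ with the mode frozen at $j$.

We realize $\theta$ with a Poisson clock of rate 1. At each ring the mode moves according to the stochastic matrix $\Pi$ whose off-diagonal entries are the $\lambda_{ij}$. Splitting on the number $i$ of rings gives, for any initial mode $j_0$,
$$Q_tg(\cdot,j_0)=e^{-t}\sum_{i\ge0}\sum_{j_1,\dots,j_i}\Pi_{j_0j_1}\cdots\Pi_{j_{i-1}j_i}\int_{t_0+\dots+t_i=t}Q^{j_0}_{t_0}\cdots Q^{j_i}_{t_i}g(\cdot,j_i)\,dt_1\cdots dt_i. \tag{2.4}$$

By Itô's formula, $e^{-3t}|X_t|^2$ is a supermartingale. The maximal inequality then gives, starting from $x$,
$$\mathbb E|X_t|^2\le e^{3t}|x|^2,\qquad \mathbb E\sup_{t'\le t}|X_{t'}|\le2e^{3t/2}|x|. \tag{2.5}$$

Let $\mathcal G$ be the class of functions
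$$g(x,s)=\mathbb E\,\varphi\big(s\vee\mathcal N(x)\big),$$
where $\mathcal N$ is a random seminorm on $\mathbb R^d$. For $H\ge1$, write $g\in\mathcal G(H)$ if moreover $\mathbb E\mathcal N(x)\le H|x|$ for all $x$. Both classes are closed under mixtures.

Because the switching is autonomous, the path of $X$ is a random linear function of its starting point. Hence, with $\Phi(z)=\varphi(s)$,
$$Q_t\Phi(\cdot,j)\in\mathcal G(2e^{3t/2}),\qquad\text{and}\qquad Q_t^j\,\mathcal G(H)\subset\mathcal G(18H)\ \text{ for }t\le1. \tag{2.6}$$
The algorithm relies on this structure, but never computes these functions.

### 2.3 Interacting particle system approximation

#### 2.3.1 Covered particles

Fix an integer $m\ge1$. The *feature* of a state is the symmetric tensor $\psi(z)=(x,s)^{\otimes m}$, which lies in a space of dimension $D$. We set
$$D=\binom{d+m}{m},\qquad S=(4D)^{\max(1,\,q/2m)}.$$
Two choices matter. For $m=1$ we have $S=(4d+4)^{\max(1,q/2)}$. For $m=\lceil q/2\rceil$ we have $S=4D\le4(m+1)^d$.

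A vector $y_0$ is *covered* by $y_1,\dots,y_k$ if $y_0=\sum c_iy_i$ with $\sum c_i^2\le1$. For $k<4D$, testing this is a least-squares problem and takes $O(D^3)$ operations.

**Lemma 2.1.** *Among any $4D$ vectors of $\mathbb R^D$, at least half are covered by the other $4D-1$.*

*Proof.* Take the vectors as the columns of a matrix, and let $(p_{ik})$ be the orthogonal projection onto its row space. Then $y_i=\sum_kp_{ik}y_k$ and $\sum_kp_{ik}^2=p_{ii}$. The trace is at most $D$, so at least $2D$ indices have $p_{ii}\le1/2$. For such an index,
$$y_i=\sum_{k\ne i}\frac{p_{ik}}{1-p_{ii}}\,y_k,$$
and the squared coefficients sum to $p_{ii}/(1-p_{ii})\le1$. ∎

Call a function $h$ on states *admissible* if $h(\cdot,j)\in\mathcal G$ for every mode $j$.

**Lemma 2.2.** *Let $h$ be admissible. If $z^0,\dots,z^{4D-1}$ have the same mode and $\psi(z^0)$ is covered by the other features, then*
$$h(z^0)\le\frac S{4D}\sum_{i\ge1}h(z^i).$$

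*Proof.* It suffices to treat one realization of $\mathcal N$. Put $y_i=(x^i,s^i)$ and $\|(x,s)\|=|s|\vee\mathcal N(x)$. Choose a linear form $v$ with $|v|\le\|\cdot\|$ and $v(y_0)=\|y_0\|$. Applying $v^{\otimes m}$ to the covering relation gives
$$\|y_0\|^m=\sum_{i\ge1}c_iv(y_i)^m\le a^m,\qquad a=\Big(\sum_{i\ge1}\|y_i\|^{2m}\Big)^{1/2m}.$$
We may assume $a>0$. The numbers $t_i=(\|y_i\|/a)^{2m}$, $i\ge1$, sum to 1. Since $\varphi(s)/s^q$ is nonincreasing,
$$\sum_{i\ge1}\varphi(\|y_i\|)\ge\varphi(a)\sum_{i\ge1}t_i^{q/2m}\ge\frac{4D}S\,\varphi(a)\ge\frac{4D}S\,\varphi(\|y_0\|).\qquad∎$$

#### 2.3.2 Detailed description

The algorithm approximates $n$ steps of a kernel
$$K(z,\cdot)=\sum_a\pi_a(z)K_a(z,\cdot),\qquad \sum_a\pi_a\le1.$$
There are at most $M+1$ *branches* $a$. The weights $\pi_a\ge0$ are known and the Markov kernels $K_a$ can be simulated. Particles carry their past, so that path functionals can be evaluated.

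The parameters are positive integers $b$, $L$ and $N\ge4D$. To *round* a number in $[0,1]$ is to replace it by one of its two neighbours in $\{0,2^{-L},2^{-L+1},\dots,1\}$, independently at random and preserving its mean. Particles of weight zero are removed. A *class* consists of all particles with a given mode and a given weight.

**Initialization.** Place $N$ particles at $z_0$, each with weight obtained by rounding $1/N$.

**Mutation.** A particle at $z$ with weight $w$ is replaced, for each branch $a$, by $b$ independent children of law $K_a(z,\cdot)$. The weight of each child is obtained by rounding $w\pi_a(z)/b$.

**Selection.** Treat the weights $2^{-L},\dots,1/2$ in increasing order, and for each weight treat the modes in turn. While the current class has more than $N$ members:

1. Draw uniformly one member, the *candidate*, and $4D-1$ other members.
2. If the candidate's feature is covered by theirs, toss a fair coin. On heads, remove the candidate. On tails, double its weight, which moves it to the next class.

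After $k$ mutation–selection steps, let $\gamma_k^N=\sum_iw_i\delta_{z_i}$ be the weighted empirical measure. The estimate of $\mathbb EF$ is $\gamma^N_n(F)$. If the feature were constant, every candidate would be covered, and selection would be a roulette version of sampling per mode.

Each operation preserves conditional means, so
$$\mathbb E\gamma^N_k(f)=K^kf(z_0). \tag{2.7}$$
After selection there are at most $MLN$ particles of weight less than 1. By (2.7), the expected number of particles of weight 1 is at most one. Each toss removes a particle with probability $1/2$, and by Lemma 2.1 a toss needs at most two tests on average. The expected total number of children and tests is therefore at most
$$C\,nbM^2LN. \tag{2.8}$$

## 3 Non-asymptotic behavior

### 3.1 Variance bound

**Proposition 3.1.** *Let $h_0,\dots,h_n$ be admissible. Suppose that, for some $\kappa\ge1$ and functions $e_k\ge0$,*
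$$Kh_{k+1}\le h_k,\qquad \sum_a\pi_a^2K_a(h_{k+1}^2)\le\kappa h_k^2+e_k\qquad(0\le k<n). \tag{3.1}$$
*If $b\ge3\kappa$ and $N\ge8nSL$, then for every $0\le f\le h_n$,*
$$\operatorname{var}\gamma_n^N(f)\le\frac{20\,nSL}N\,h_0(z_0)^2+4\delta,\qquad \delta=(n+1)2^{-L}+\sum_{k<n}K^ke_k(z_0).$$

*Proof.* For a population and a function $h$, consider the diagonal and off-diagonal sums
$$\sum_iw_i^2h(z_i)^2,\qquad \sum_{i\ne i'}w_iw_{i'}h(z_i)h(z_{i'}).$$
Let $U_k$ and $V_k$ be their expectations after step $k$, with $h=h_k$. Let $U'_{k+1}$ and $V'_{k+1}$ be their expectations after the next mutation, with $h=h_{k+1}$. Put $\eta=2SL/N$ and $\delta_k=2^{-L}+K^ke_k(z_0)$.

*Mutation.* Rounding $w$ gives a variable of second moment at most $\frac98w^2+2^{-L}w$. The children are conditionally independent, and weights and values of $h$ are at most 1. Hence (3.1) and (2.7) give
$$V'_{k+1}\le U_k+V_k,\qquad U'_{k+1}\le\tfrac12U_k+\delta_k.$$

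*Selection.* Write $h=h_{k+1}$. The off-diagonal sum is affine in each weight, so it is a martingale under the tosses. Thus $V_{k+1}=V'_{k+1}$. A toss on particle $I$ raises the expected diagonal sum by $w_I^2h(z_I)^2$.

Suppose that the current class has $\nu>N$ members, of weight $w$, and let $O$ be its own off-diagonal sum. A test succeeds with probability at least $1/2$. By Lemma 2.2, the particle $I$ on which the next toss is made satisfies
$$\mathbb E\big[w^2h(z_I)^2\big]\le2\cdot\frac S{4D}\cdot(4D-1)\cdot\frac O{\nu(\nu-1)}\le\frac{2SO}{\nu(\nu-1)},$$
conditionally on the current population.

While this class is treated, members only leave it. So $O$ does not increase, and each value of $\nu$ occurs at most once. Since $\sum_{\nu>N}1/(\nu(\nu-1))=1/N$, the class contributes at most $2S/N$ times its initial $O$.

For a fixed weight, these initial values sum over the modes to at most the off-diagonal sum of the whole population when that weight is reached. The latter has mean $V_{k+1}$. There are $L$ weights, so the expected total of $w_I^2h(z_I)^2$ over all tosses is at most $\eta V_{k+1}$. We obtain
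$$V_{k+1}\le U_k+V_k,\qquad U_{k+1}\le\tfrac12U_k+\delta_k+\eta V_{k+1}. \tag{3.2}$$

*Conclusion.* Write $h_*=h_0(z_0)$. Initially $V_0\le h_*^2$ and $U_0\le 9h_*^2/(8N)+2^{-L}$. By (3.2),
$$V_{k+1}+2U_{k+1}\le(1+2\eta)(V_k+2U_k)+2\delta_k.$$
As $n\eta\le1/4$, it follows that $V_k\le4(h_*^2+\delta)$ for all $k\le n$.

Now $\gamma_k^N(K^{n-k}f)$ is a martingale and $K^{n-k}f\le h_k$. Initialization contributes at most $U_0$ to its variance. The $(k+1)$-th mutation contributes at most $U'_{k+1}$, and the following selection at most $\eta V_{k+1}$.

Let $\Sigma=\sum_{k<n}(\delta_k+\eta V_{k+1})$. Summing (3.2) gives $\frac12\sum_{k<n}U_k\le U_0+\Sigma$. Therefore
$$\operatorname{var}\gamma^N_n(f)\le2U_0+2\Sigma\le10n\eta h_*^2+4\delta.\qquad∎$$

We first apply this to the discrete-time system $X_k=\Xi_kX_{k-1}$. Here $\theta$ is a Markov chain with any known transition matrix $\Pi$. Given $\theta$, the matrices $\Xi_k$ are independent, and $\Xi_k$ has a log-concave law, possibly degenerate, that depends on $\theta_k$. Euler schemes for (2.1) are of this form. Put $R_n=\max_{k\le n}\rho(X_k)$ and $G=\mathbb E\varphi(R_n)$.

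Take one branch for each next mode $j$, with $\pi_j=\Pi_{ij}$ in mode $i$. The functions $h_k=K^{n-k}\Phi$ are admissible.

Borell's lemma [4] concerns a seminorm $Y$ of a log-concave vector: if $\mathbb P(Y\le\mu)\ge2/3$, then $\mathbb P(Y>t\mu)\le2^{-(t+1)/2}$ for $t\ge1$. Let $\mu$ be the $2/3$-quantile of $Y$. If $\mu=0$, then $Y=0$ almost surely. Otherwise $\varphi(Y)\le\varphi(\mu)(1+Y/\mu)^q$ and $\varphi(\mu)\le3\,\mathbb E\varphi(Y)$. In both cases
$$\|\varphi(Y)\|_2\le C_q\,\mathbb E\varphi(Y),$$
where $C_q$ depends only on $q$.

Apply this to $Y=s\vee\rho(\Xi x)\vee\mathcal N(\Xi x)$, a seminorm of $(s,\Xi x)$, and average over $\mathcal N$ by Minkowski's inequality. We get $K_j(h_{k+1}^2)\le C_q^2(K_jh_{k+1})^2$. Thus (3.1) holds with $\kappa=C_q^2$ and $e_k=0$. Proposition 3.1 and (2.8) now give the following.

**Theorem 3.2.** *For this discrete-time system, let $\varepsilon,p\in(0,1)$, and take*
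$$b=\lceil3C_q^2\rceil,\qquad L=\Big\lceil\log_2\frac{8(n+1)}{\varepsilon^2p^2}\Big\rceil,\qquad N=\lceil40nSL/\varepsilon^2\rceil .$$
*For every path functional $0\le F\le\varphi(R_n)$, the estimate $\gamma_n^N(F)$ is unbiased and has standard deviation at most $\varepsilon\max(G,p)$. The expected number of transitions and tests is $O_q(M^2Sn^2L^2/\varepsilon^2)$.*

### 3.2 A smoothing inequality

This argument does not extend to continuous time. After an arbitrarily short time, a coordinate of a degenerate diffusion can be an iterated integral of order close to $d$. Its moment ratios can then be exponential in $d$.

We instead compare the second moment after a very short time with the first moment averaged over longer times. From now on, $r$ is an even integer with $r\ge\max(q,2T,16)$.

**Lemma 3.3.** *Let $Y$ be a polynomial of degree at most $r$ in one real variable, with values in a seminormed space. Let $I$ be a compact interval of positive length, and let $t$ be at distance at most $|I|/r^4$ from $I$. Then*
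$$\varphi(\|Y(t)\|)\le\frac{81r^3}{|I|}\int_I\varphi(\|Y(t')\|)\,dt'.$$

*Proof.* By the Hahn–Banach theorem there is a real polynomial $y$ of degree at most $r$ with $|y|\le\|Y\|$ and $y(t)=\|Y(t)\|$. Let $\mu=\max_I|y|$. We use two classical inequalities [5].

Chebyshev's growth bound gives $|y(t)|\le\mu\cosh(r\operatorname{arcosh}(1+2r^{-4}))\le e^{2/r}\mu$. Markov's inequality gives $|y'|\le2r^2\mu/|I|$ on $I$. So $|y|\ge e^{-1/r}\mu$ on a subinterval of length $|I|/(4r^3)$. On that subinterval,
$$\varphi(\|Y\|)\ge e^{-3q/r}\varphi(\|Y(t)\|)\ge e^{-3}\varphi(\|Y(t)\|).\qquad∎$$

Let $W'$ be an independent copy of $W$, and fix a mode path independent of both. For $\alpha^2+\beta^2\le2$, let $X^{\alpha,\beta}$ start at $x$ and solve
$$dX=(\alpha^2+\beta^2)A_{\theta_t}X\,dt+\sum_lB^l_{\theta_t}X\,(\alpha\,dW'^l+\beta\,dW^l).$$

**Lemma 3.4.** *For $T'\ge1$ there is a random polynomial $\widetilde X^{\alpha,\beta}$ of degree at most $r$ in $(\alpha,\beta)$, with values in $C([0,T'];\mathbb R^d)$, such that for each $(\alpha,\beta)$,*
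$$\Big\|\sup_{t\le T'}|X_t^{\alpha,\beta}-\widetilde X_t^{\alpha,\beta}|\Big\|_2\le2^{-r}e^{192T'^2}|x|.$$

*Proof.* Take the Picard iterate of order $r/2$. Let $Y_k$ be the difference between the iterates of orders $k$ and $k-1$, with $Y_0=x$. By (2.2) and Doob's inequality,
$$\mathbb E\sup_{[0,t]}|Y_{k+1}|^2\le24T'\int_0^t\mathbb E|Y_k(t')|^2\,dt'.$$
Hence
$$\mathbb E\sup_{[0,T']}|Y_k|^2\le\frac{(24T'^2)^k}{k!}|x|^2\le16^{-k}e^{384T'^2}|x|^2.$$
Sum the square roots over $k>r/2$. ∎

Define $\bar Q^j=r^6\int_0^{r^{-6}}Q^j_t\,dt$.

**Proposition 3.5.** *There is an absolute constant $C\ge1$ such that, with $\Gamma=Cr^{10}$, every $g\in\mathcal G(H)$ and $t\le r^{-16}/16$ satisfy*
$$\big(Q_t^jg^2\big)^{1/2}(x,s)\le\Gamma\Big(\bar Q^jg(x,s)+2^{-r}(1+H|x|/u)\Big).$$

*Proof.* Freeze the mode at $j$, take $T'=1$, and set
$$g_{\alpha,\beta}=g\Big(X_1^{\alpha,\beta},\ s\vee\sup_{[0,1]}\rho(X^{\alpha,\beta})\Big).$$
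Define $\tilde g_{\alpha,\beta}$ in the same way from $\widetilde X$. By Lemma 3.4 and the Lipschitz property of $\varphi$,
$$\|g_{\alpha,\beta}-\tilde g_{\alpha,\beta}\|_2\le Cr2^{-r}H|x|/u. \tag{3.3}$$

For each realization of $\mathcal N$, the map
$$(s,\omega)\mapsto|s|\vee\sup\rho(\omega)\vee\mathcal N(\omega_1)$$
is a seminorm on $\mathbb R\times C([0,1];\mathbb R^d)$. We may therefore apply Lemma 3.3 in $\alpha$ and then in $\beta$, with the intervals
$$I_1=[r^{-7}/4,\ r^{-3}/2],\qquad I_2=[0,\ r^{-8}/4].$$
The point $0$ is within $|I_1|/r^4$ of $I_1$, and $\sqrt t\in I_2$. Averaging over $\mathcal N$ gives
$$\tilde g_{0,\sqrt t}\le(81r^3)^2\,\langle\tilde g_{\alpha,\beta}\rangle,$$
where $\langle\cdot\rangle$ denotes the average over $I_1\times I_2$.

The left side depends on $W$ only. Condition on $W$, take $L^2$ norms, and use (3.3) and Brownian scaling:
$$(Q^j_tg^2)^{1/2}=\|g_{0,\sqrt t}\|_2\le Cr^6\big\langle\|\mathbb E[g_{\alpha,\beta}\mid W]\|_2\big\rangle+Cr^72^{-r}H|x|/u. \tag{3.4}$$

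The variable $g_{\alpha,\beta}$ is a functional of the Brownian motion $(\alpha W'+\beta W)/\sqrt{\alpha^2+\beta^2}$. On $I_1\times I_2$, this motion has correlation $c\le1/r$ with $W$. Nelson's hypercontractive inequality [20] states that $\|\mathbb E[g_{\alpha,\beta}\mid W]\|_2\le\|g_{\alpha,\beta}\|_{1+c^2}$.

Since $0\le g\le1$, the last norm is at most $y^{1-1/r}$, where $y=\mathbb Eg_{\alpha,\beta}=Q^j_{\alpha^2+\beta^2}g(x,s)$. Distinguishing $y\ge e^{-r}$ from $y<e^{-r}$ shows that $y^{1-1/r}\le e(y+2^{-r})$.

Finally, under the uniform law on $I_1\times I_2$, the variable $\alpha^2+\beta^2$ lies in $[0,r^{-6}]$ and has density at most $8r^{10}$. Thus $\langle y\rangle\le8r^4\bar Q^jg(x,s)$. Substitute in (3.4). ∎

Averaging over later times extends the horizon slightly. The next lemma bounds the effect of this extension.

**Lemma 3.6.** *If $\tau$ is an independent exponential variable of mean $r^{-6}$, then*
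$$\mathbb E\varphi(R_{T+\tau})\le Cr^3G+r^42^{-r}e^{CT^2}(1+1/u).$$

*Proof.* Let $J$ be the number of rings in $[0,T]$. Let $R^\alpha$ be the maximum of $\rho(X^{\alpha,0})$ on $[0,T]$, along the original mode chain and starting from $x_0$. Rescaling time and changing the rate of the clock gives
$$\mathbb E\varphi(R_{\alpha^2T})=\mathbb E[w_\alpha\varphi(R^\alpha)],\qquad w_\alpha=\alpha^{2J}e^{(1-\alpha^2)T}.$$
If $|\alpha-1|\le1/r$, then $e^{-7}\le w_\alpha\le e^7$ on $\{J\le r\}$. Moreover, a Poisson tail bound gives $\mathbb E[w_\alpha;J>r]\le2^{-r}e^{2T}$.

Put $\alpha_*=1+r^{-5}$ and $I=[1-1/r,1]$. On $\{J\le r\}$, apply Lemma 3.3 to $\widetilde X^{\alpha,0}$, and bound the approximation error by Lemma 3.4. This yields
$$\mathbb E\varphi(R_{\alpha_*^2T})\le\frac{Cr^3}{|I|}\int_I\mathbb E\varphi(R_{\alpha^2T})\,d\alpha+r^42^{-r}e^{CT^2}(1+1/u).$$
The integrand is at most $G$. To finish, note that $\alpha_*^2T\ge T+r^{-5}$ and $\mathbb P(\tau>r^{-5})=e^{-r}$. ∎

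### 3.3 Complexity theorem

Let $\varepsilon,p\in(0,1)$, and set
$$\ell=q+T+\log\frac{1+1/u}{\varepsilon p},\qquad G_p=\max(G,p).$$
Let $r$ be the least even integer above $C_0\ell^2$. Here $C_0$ is a large absolute constant, and the constants $C$ below do not depend on it. Choose
$$n=\lceil Tr^{47}/\varepsilon\rceil,\qquad \Delta=T/n,\qquad b=r^{21},\qquad L=r,\qquad N=\lceil nSr^8/\varepsilon^2\rceil. \tag{3.5}$$

A step lasts $\Delta$. From mode $i$ it has the following branches.

- *No ring.* Here $\pi_0=e^{-\Delta}$, and the particle moves in mode $i$.
- *One ring leading to mode $j$.* Here $\pi_j=\Delta e^{-\Delta}\Pi_{ij}$. The particle moves in mode $i$ until a uniform time of the step, and in mode $j$ afterwards.

Thus $K$ is $Q_\Delta$ restricted to steps with at most one ring. Each child needs at most two excursions.

With $\tau$ as in Lemma 3.6, define
$$h_k=\mathbb E\,Q_{T-k\Delta+\tau}\Phi.$$
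By (2.6), $h_k(\cdot,j)\in\mathcal G(H_0)$ with $H_0=4e^{3T/2}$. Also
$$F\le h_n,\qquad Kh_{k+1}\le Q_\Delta h_{k+1}=h_k,\qquad Q_th_{k+1}\le e^{r^6t}h_k\quad(t\ge0). \tag{3.6}$$
For the last inequality, the law of $t+\tau$ is at most $e^{r^6t}$ times the law of $\tau$, and $h_{k+1}\le h_k$ because the running maximum is nondecreasing.

Put $\zeta(x)=2^{-r}(1+H_0|x|/u)$. For $C_0$ large, Lemma 3.6 and (2.5) give
$$h_0(z_0)\le Cr^3G_p,\qquad \sup_{t\le T}\mathbb E\zeta(X_t)^2\le2^{-r}\le p^2. \tag{3.7}$$

**Iterated smoothing.** For $g\in\mathcal G(H_0)$, any modes $j_0,\dots,j_i$ and any durations $t_0,\dots,t_i\le\Delta$, we have
$$\big(Q^{j_0}_{t_0}\cdots Q^{j_i}_{t_i}g^2\big)^{1/2}\le\Gamma^{i+1}\bar Q^{j_0}\cdots\bar Q^{j_i}g+(23\Gamma)^{i+1}\zeta. \tag{3.8}$$
The case $i=0$ is Proposition 3.5. For the induction step, bound the inner $i$ operators by the induction hypothesis and use Minkowski's inequality under $Q^{j_0}_{t_0}$. Then apply Proposition 3.5 to $\bar Q^{j_1}\cdots\bar Q^{j_i}g\in\mathcal G(18^iH_0)$, and use $(Q^{j_0}_{t_0}\zeta^2)^{1/2}\le5\zeta$. The resulting coefficient of $\zeta$ is at most $18^i\Gamma^{i+1}+5(23\Gamma)^i\le(23\Gamma)^{i+1}$.

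Next, (2.4) and (3.6) give
$$\sum_{j_1,\dots,j_i}\Pi_{j_0j_1}\cdots\Pi_{j_{i-1}j_i}\bar Q^{j_0}\cdots\bar Q^{j_i}h_{k+1}(\cdot,j_i)\le r^{6(i+1)}\int_0^{(i+1)r^{-6}}e^tQ_th_{k+1}\,dt\le C^{i+1}r^{6i}h_k, \tag{3.9}$$
where the last two expressions are evaluated in mode $j_0$. The switching rates enter only through (3.9), which is why they need no lower bound. Note also that $\Delta\Gamma r^6\le1$.

**Variance.** The cases $i=0$ and $i=1$ of (3.8) and (3.9) yield
$$\sum_a\pi_a\big(K_ah_{k+1}^2\big)^{1/2}\le Cr^{10}h_k+Cr^{20}\zeta.$$
Squaring gives (3.1) with $\kappa=Cr^{20}$ and $e_k=Cr^{40}\zeta^2$. By (3.7),
$$\delta\le Cnr^{40}2^{-r}\le\varepsilon^2p^2/r$$
for $C_0$ large. Proposition 3.1 applies with the parameters (3.5) and gives
$$\operatorname{var}\gamma^N_n(F)\le C\varepsilon^2G_p^2/r.$$

**Bias.** The terms with $i\ge2$ in (2.4) are bounded by Jensen's inequality, (3.8) and (3.9):
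$$(Q_\Delta-K)h_{k+1}\le\sum_{i\ge2}\frac{\Delta^i}{i!}(C\Gamma)^{i+1}r^{6i}(h_k+\zeta)\le Cr^{42}\Delta^2(h_k+\zeta).$$
By (2.7), $\mathbb EF-\mathbb E\gamma^N_n(F)$ is the expectation of $F$ on the event that some step has at least two rings. Use $F\le h_n$, a union bound over the steps, and $\mathbb Eh_k(Z_{k\Delta})=h_0(z_0)$. With (3.7), we obtain
$$0\le\mathbb EF-\mathbb E\gamma^N_n(F)\le\sum_{k<n}\mathbb E\big[(Q_\Delta-K)h_{k+1}(Z_{k\Delta})\big]\le Cr^{45}T\Delta\,G_p\le C\varepsilon G_p/r.$$

Together with the cost bound (2.8), this proves the main result.

**Theorem 3.7.** *Consider any system (2.1)–(2.2), any $q\ge1$, any integer $m\ge1$ and any $\varepsilon,p\in(0,1)$. With the parameters (3.5), every functional satisfying (2.3) obeys*
$$\big\|\gamma_n^N(F)-\mathbb EF\big\|_2\le\varepsilon\max(G,p).$$
*The expected number of excursions and covering tests is at most $CM^2S\,\ell^{C}\varepsilon^{-4}$, with $C$ absolute. Each test takes $O(D^3)$ operations. In particular:*

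- *for $m=1$, $D=d+1$ and $S=(4d+4)^{\max(1,q/2)}$;*
- *for $m=\lceil q/2\rceil$, $D\le(m+1)^d$ and $S=4D$.*

The same run estimates $G$, by taking $F=\varphi(R_T)$. So the scale of the error can be read from the output. It remains to compare $G$ with the probability itself.

**Corollary 3.8.** *Let $F=\mathbf 1\{R_T\ge u\}$.*

*(i) Suppose that $P(tu)\le\Lambda t^{-\chi}P(u)$ for all $0<t\le1$, with $\chi<q$. Then $G(u)\le\Lambda qP(u)/(q-\chi)$. Consequently, given $p\le P(u)$ and for fixed $q$ and $\chi$, relative root mean square error $\varepsilon$ is reached with*
$$M^2d^{\max(1,q/2)}(\Lambda\ell/\varepsilon)^{O(1)}$$
*excursions and tests on average.*

*(ii) Make no assumption on the tail. Let $u_0<u_1$, $0<p\le P(u_1)$ and $\chi=\log(1/p)/\log(u_1/u_0)$. Then $G(u)\le2P(u)$ for all $u\in[u_0,u_1]$ outside a set whose proportion, for the measure $du/u$, is at most $2\chi/q$.*

*(iii) Fix $d$, and let $0<p\le P(u_1)$ and $\eta\in(0,1)$. One run estimates each $P(u)$, $u\in[u_1/2,u_1]$, with relative root mean square error $\varepsilon$, except for a proportion $\eta$ of the thresholds. Its expected cost is polynomial in $M$, $T$, $\log(1/p)$, $\log(1+1/u_1)$, $1/\varepsilon$ and $1/\eta$.*

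*Proof.* We have
$$G(u)=q\int_0^1t^{q-1}P(tu)\,dt=qu^{-q}\int_0^ut^{q-1}P(t)\,dt.$$
The first expression gives the bound in (i). The cost follows from Theorem 3.7 with $m=1$ and $\varepsilon$ reduced accordingly.

The second expression gives $uG'(u)=-q(G(u)-P(u))$ almost everywhere. Hence
$$\int_{u_0}^{u_1}\Big(1-\frac{P(u)}{G(u)}\Big)\frac{du}u=\frac1q\log\frac{G(u_0)}{G(u_1)}\le\frac1q\log\frac1p .$$
The integrand is nonnegative, so Markov's inequality proves (ii).

For (iii), take $q=\max(1,2\log_2(1/p)/\eta)$ and $m=\lceil q/2\rceil$. The particle dynamics depend on $u$ only through $\ell$, so the run for $u_1/2$ serves all larger thresholds. ∎

**Remark 3.9.** Stratifying by mode alone is not enough. Take one mode and
$$dX^1=\tfrac12X^1\,dt,\qquad dX^2=X^2\,dW,\qquad X_0=(1,1),$$
with $\rho(x)=\max(|x^1|,|x^2|)$ and $u=e^T$. After scaling $X_0$ and $u$, this satisfies (2.2).

Let $Y=\sup_{t\le T}(W_t-t/2)$. The reflection formula for $Y$ gives $P(u)=e^{-9T/8+o(T)}$ and $\mathbb P(Y\ge T-y)\le e^{5y/2}P(u)$ for $y\ge0$. For $q=3$ it follows that
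$$G\le e^{-3T/2}+6P(u)\le CP(u).$$
So Theorem 3.7 gives relative error $\varepsilon$ at a cost polynomial in $T$ and $1/\varepsilon$.

Now run the algorithm of [17, 18] with $N$ particles and any levels of $\rho$. Every particle reaches all levels up to $e^{T/2}$, through $X^1$. Resampling at these levels is uniform, so each ancestral line has the law of the original process. Since $X^2$ is a martingale, each particle reaches the next level with probability at most $e^{-T/2}$. The estimate is therefore zero with probability at least $1-Ne^{-T/2}$.

### 3.4 Lower bound

We use the following consequence of the randomized strong exponential time hypothesis [14].

**(H)** For no $c<1$ can a bounded-error randomized algorithm decide satisfiability of CNF formulas with $v$ variables and $\mu$ clauses in time $2^{cv}(v\mu)^{O(1)}$.

Fix $q>4$ and a large integer $B$. We encode a formula in a system of dimension about $2^{2v/q}$. In this subsection the letters $n$, $\beta$, $\eta$ and $\zeta$ are reused.

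**Normalization.** Add at least two unused variables. Then add a variable $z$, put $\neg z$ in every clause, and add the clause $z\vee\neg x$ for every other variable $x$. The number $\sigma$ of satisfying assignments is now 1 if the original formula was unsatisfiable, and at least 5 otherwise. By choosing the number of unused variables, we may assume that $v=B\beta$, so that an assignment consists of $B$ blocks in $\mathbb F_2^\beta$.

**Fingerprints.** For every $k$, Alon, Goldreich, Håstad and Peralta [1] construct, in time polynomial in $\beta$ and $4^k$, a multiset $\Omega\subset\mathbb F_2^\beta$ of size $4^k$ such that
$$\widehat\Omega(e)=\frac1{|\Omega|}\sum_{\omega\in\Omega}(-1)^{\omega\cdot e}\qquad\text{satisfies}\qquad|\widehat\Omega(e)|\le\eta:=\beta2^{-k}\quad\text{for }e\ne0.$$
Take the least $k$ with $B\mu v\,2^\beta\eta^q\le2^{-q}/8$. Then
$$|\Omega|\le2^{2\beta/q}(v\mu)^{O(1)},\qquad\eta<\tfrac12,\qquad\zeta:=(1+2^\beta\eta^q)^{B\mu v}-1\le2^{-q}/4.$$

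A *word* $w$ is a list of $\mu v$ assignments $w^t$, hence of $n=\mu v^2$ bits. The list is divided into $v$ rounds of $\mu$ assignments. Its *increments* are the blockwise differences $e_{t,i}=w_i^t+w_i^{t+1}$. Set
$$f(w)=\prod_t\mathbf 1\{w^t\text{ satisfies clause }t\bmod\mu\}\ \prod_{t,i}\widehat\Omega(e_{t,i}).$$
Among the constant words, exactly $\sigma$ have $f=1$ and the others have $f=0$. A nonconstant word has $|f|\le\eta$.

A word is determined by its increments and any one of its assignments. We sum $|f|^q$ over the nonconstant words in two parts.

- Suppose that some round has only zero increments. Then $f\ne0$ forces the assignment of that round to satisfy the formula. So each such array of increments admits at most $\sigma$ words with $f\neq0$, and these arrays contribute at most $\sigma\zeta$.
- Otherwise each of the $v$ rounds has a nonzero increment. These arrays contribute at most $2^v\zeta^v(1+\zeta)\le\zeta$.

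Therefore
$$\sum_{w\text{ nonconstant}}|f(w)|^q\le2^{-q}\sigma/2. \tag{3.10}$$

**Matrix representation.** Reading $w$ bit by bit gives
$$f(w)=\mathsf A_n(w_n)\cdots\mathsf A_1(w_1),$$
where $w_k$ now denotes the $k$-th bit, $\mathsf A_k(w_k):E_{k-1}\to E_k$ is linear, and $E_0=E_n=\mathbb R$. The construction is as follows.

For each increment $e_{t,i}$, open a tensor factor $\mathbb R^\Omega$ just before block $i$ of $w^t$, in the unit vector $2^{-k}(1,\dots,1)$, where $|\Omega|=4^k$. While block $i$ of $w^t$ or of $w^{t+1}$ is read, multiply coordinate $\omega$ by the signs contributed by the bits. After block $i$ of $w^{t+1}$, close the factor by taking the scalar product with the same unit vector. This produces $\widehat\Omega(e_{t,i})$.

One further factor $\mathbb R^2$ records whether the current clause has been satisfied. It is projected on "satisfied" at the end of each assignment.

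At most $B+1$ factors $\mathbb R^\Omega$ are open at once. The matrices are rational and have norm at most $\sqrt2$. The space $E=E_0\oplus\dots\oplus E_n$ has dimension
$$d\le2(n+1)|\Omega|^{B+1}\le2^{(2v/q)(1+1/B)}(v\mu)^{O(1)}. \tag{3.11}$$

**The switching system.** The mode passes through an initial mode, then modes $(1,w_1),\dots,(n,w_n)$, then an absorbing mode. The bits are independent and fair, and the holding times are exponential with rate $\lambda=1/(200n^2)$. In mode $(k,w_k)$ only the component in $E_k$ moves:
$$\dot x^{(k)}=\tfrac13\big(\mathsf A_k(w_k)x^{(k-1)}-x^{(k)}\big).$$
Nothing moves in the other two modes. Take $x_0=1\in E_0$, $\rho(x)=|x^{(n)}|$, $u=1/2$ and $T=20(n+1)/\lambda$. Condition (2.2) holds.

If $s_k$ is the holding time of $(k,w_k)$, then $\rho(X_t)$ increases to $|f(w)|\prod_k(1-e^{-s_k/3})$. With probability at least $0.9$, independently of $w$, all the $s_k$ exceed $3\log(4n)$ and absorption occurs before $T$. The product is then at least $3/4$. With (3.10), this gives
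$$0.9\cdot2^{-n}\sigma\le P(u)\le2^{-n}\sigma,\qquad G(u)\le1.5\cdot2^{-n}\sigma\le2P(u).$$

An estimate of $P(u)$ within a factor 2 thus distinguishes $\sigma=1$ from $\sigma\ge5$. The quantities $M$, $T$ and $\log(1/p)$, with $p=0.9\cdot2^{-n}$, are polynomial in $v$ and $\mu$. The system can be written down in time $d^2(v\mu)^{O(1)}$. Given $c<q/2$, choose $B$ so that $(2/q)(1+1/B)\max(c,2)<1$. Then (3.11) proves the following.

**Theorem 3.10.** *Assume (H), and fix $q>4$ and $c<q/2$. No randomized algorithm estimates $P(u)$ within a factor 2, with probability $2/3$, in time*
$$d^{\,c}\,\big(M+T+\log(1/p)\big)^{O(1)}$$
*for all rational systems (2.1)–(2.2) with $p\le P(u)\le G(u)\le2P(u)$. This holds even if there is no Brownian noise, $u=1/2$, and $\rho$ is the absolute value of one coordinate.*

**Remark 3.11.** State-dependent rates make the problem NP-hard for every $q$. Take a formula normalized as above, and let the mode go through three stages.

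1. As above, $v$ pairs of slowly switching modes relax the coordinates $x_1,\dots,x_v$ from 0 towards $\pm1$, according to fair bits.
2. There is one mode per clause, in which nothing moves. It is left at a rate equal to the largest positive part of its literals $\pm x_i$, truncated at 1.
3. In a last mode, an output coordinate relaxes from 0 to 1.

The output stays at 0 unless the bits satisfy the formula. If they do, it exceeds $u=1/2$ before a polynomial horizon with probability at least $0.9$. Thus $0.9\cdot2^{-v}\sigma\le P(u)\le G(u)\le2^{-v}\sigma$, in dimension $v+2$ and with bounded Lipschitz rates.

## 4 Conclusion

For linear switching diffusions with autonomous switching, sampling per mode can be completed by a geometric selection rule that replaces the importance function. The resulting error bound is non-asymptotic and requires no lower bound on the switching rates or on the noise. When the tail is regular at exponent $q$, in the sense that $G/P$ is bounded, the cost is polynomial in $\log(1/P)$ and proportional to $d^{\max(1,q/2)}$ simulations. Under (H), the exponent $q/2$ cannot be lowered for $q>4$.

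Some gaps remain. The power of $\ell$ in Theorem 3.7 is very large, so that theorem is a complexity statement and not a tuning rule. The parameters of Theorem 3.2 are far smaller, but we have not bounded the discretization bias of an Euler scheme. Our upper bounds count real operations, including a factor $d^3$ for each covering test, whereas the lower bound concerns ordinary bit computations. Finally, Remark 3.11 rules out general state-dependent rates in high dimension, but leaves open rates that depend on only a few coordinates.
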